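# Minimum norm interpolation in high dimension: A universal profile and rates away from the data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what shallow ReLU networks learn in a region without data when the dimension is large and the sample size is subexponential. In the radial bump problem, every minimizer of the weight decay regularized empirical risk, including the exact minimum norm interpolant, approaches one universal profile. The profile comes from Bernstein's extremal problem for $|t|$, and we compute its width and norm with their constants. Unregularized mean field gradient flow with biases tied to the weights selects the same profile from every fixed initialization scale. For general Barron targets, we find the sharp rate of convergence on spheres which do not meet the support of the data. Its exponent is a harmonic measure.

## 1 Introduction

An overparametrized network can fit its training set in many ways. Solutions with the same test error may differ entirely outside the support of the data, where they are evaluated after a distributional shift. Park, Pelakh and Wojtowytsch (2023), cited as PPW, study this through minimum norm interpolation. In fixed dimension $d$, they show that shallow ReLU networks which minimize a regularized empirical risk converge along subsequences to interpolants of least Barron semi-norm. Their compactness argument gives no rate away from the data.

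Their main benchmark prescribes the label $1$ at the origin and $0$ outside the unit ball. In odd dimension it has a unique radial minimum norm interpolant $f_d^*$. With and without regularization, the networks trained by PPW resemble a dilation $f_d^*(r_dx)$, where $r_d$ is fitted by hand. PPW also notice that the functions $f_d^*$ for different $d$ look like dilations of one another, and they conjecture that this can be made rigorous.

We let the dimension grow with the sample size, in the range $d^{1+c}\le n\le e^{o(d)}$. Let $\lambda\geq0$ be the weight decay coefficient and $\varepsilon=\lambda\sqrt d+d/n$. For rotation invariant data which fill the complement of the unit ball, our results are as follows.

1. **The interpolant (Section 2).** In the benchmark, every empirical risk minimizer $f_n$ satisfies
$$
f_n(x)\approx\Phi(\kappa|x|),\qquad [f_n]_{\mathcal B}\sim\frac2\beta\,\kappa\sqrt d,\qquad \kappa^2=\frac2\pi\log\frac1\varepsilon .
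$$
Here $\Phi$ is a universal function and $\beta$ is Bernstein's constant. Moreover $f_d^*(x)\approx\Phi(\sqrt d\,|x|)$. This proves the conjecture and identifies $r_d=\kappa/\sqrt d$.

2. **Rates away from the data (Section 3).** For general Barron targets, the worst-case mean squared error on the sphere of radius $r<1$ is $\varepsilon^{\frac2\pi\arcsin(r^2)+o(1)}$. Deeper minimum norm interpolants can have constant error there.

3. **Implicit bias (Section 4).** With tied biases, the unregularized mean field gradient flow at time $t$ has the profile and the norm which correspond to $\varepsilon=\sqrt d/t$.

The three results have a common source. A product of two neurons depends on only two directions of the input. The Gaussian mean square of a shallow network is therefore a holomorphic function of the variance, with bounds independent of the dimension. Across radii, such networks interpolate by analytic continuation.

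### 1.1 Previous work

**Minimum norm interpolation.** The one-dimensional problem is treated by Savarese et al. (2019) and Hanin (2021), and the function space by Ongie et al. (2020) and Parhi and Nowak (2021). Li, Shi and Zhou (2026) obtain error bounds on domains which the data fill.

The closest work besides PPW is Wojtowytsch (2024). He constructs $f_d^*$ and discovers its link to the polynomial approximation of $|t|$ and to Bernstein's constant, which we use in Appendix B. That work concerns exact constraints on the whole complement of the ball. The entire function of best approximation to $|t|$ goes back to Bernstein, and Lubinsky (2007) studies its uniqueness and alternation points. We need uniqueness of the dual measure and prove it below. Related dual measures appear in the estimation lower bounds of Cai and Low (2011).

**Extrapolation.** Power laws for analytic continuation originate in the two-constants theorem. Sharp versions are due to Demanet and Townsend (2019) and, for completely monotone functions, Brown and Grabovsky (2024). Blaschke products are classical extremal functions for such problems (Fisher and Micchelli, 1980). Kalavasis, Zadik and Zampetakis (2024) prove transfer inequalities for low-degree polynomials.

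On the statistical side, we use the fast rates of Srebro, Sridharan and Tewari (2010). Bubeck et al. (2020) show that total weight $\tilde O(\sqrt n)$ suffices to memorize polynomially many points approximately. Lemma E.2 gives an exact version for radial labels and subexponential $n$, using kernel features similar to theirs.

**Implicit bias.** Chizat and Bach (2020) prove norm optimality in classification. For the square loss, the selected solution generally depends on the initialization scale (Woodworth et al., 2020). Results on norm optimality typically send this scale to zero (Boursier et al., 2022; Town et al., 2026). We use the mirror flow description of Woodworth et al., but keep the scale fixed.

### 1.2 Preliminaries

**Conventions.** Throughout, $\theta$ is uniform on $S^{d-1}$, $G\sim N(0,I_d)$ and $Z\sim N(0,1)$. We write $\|\nu\|$ for the total variation of a measure or density and
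$$
\|h\|_{(r)}^2=\mathbb E\,h(r\theta)^2 .
$$
Limits are taken as $d\to\infty$. "With high probability" means with probability tending to one. Constants $C,c$ never depend on $d$.

Let $\Sigma\subseteq[1,\infty)$ be a finite union of non-degenerate closed intervals, possibly unbounded, with $\min\Sigma=1$. Let $\rho$ be a fixed sub-Gaussian law on $\Sigma$ which dominates a positive multiple of Lebesgue measure on each bounded part of $\Sigma$. We denote by $\mu_0$ the law of $r\theta$, where $r\sim\rho$ is independent of $\theta$. The experiments of PPW use $\Sigma=[1,7]$.

For $\sigma(z)=\max\{z,0\}$ and $f(x)=b_0+\sum_{j=1}^ma_j\sigma(w_j\cdot x+b_j)$, set
$$
\widehat{\mathcal R}_{n,m,\lambda}=\frac1{2n}\sum_{i=1}^n|f(x_i)-y_i|^2+\frac\lambda2\sum_{j=1}^m\big(a_j^2+|w_j|^2\big).
$$
We write $f_n$ for any minimizer. If $\lambda=0$, it denotes any interpolant of least weight decay. The parameters depend on $d$ in such a way that
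$$
m>n,\qquad \liminf\frac{\log n}{\log d}>1,\qquad \frac{\log n}{d}\to0,\qquad \lambda\sqrt d\to0. \tag{1}
$$

**Concepts.** The homogeneous Barron space $\mathcal B$ consists of the functions
$$
h(x)=h(0)+\int_{S^{d-1}\times\mathbb R}\{\sigma(w\cdot x+b)-\sigma(b)\}\,d\Pi(w,b),
$$
where $\Pi$ is a finite signed measure. The semi-norm $[h]=[h]_{\mathcal B}$ is the infimum of $\|\Pi\|$ over all representations. Since $m>n$, the network $f_n$ has weight decay $[f_n]$ and minimizes
$$
J(f)=[f]+\frac1{2n\lambda}\sum_{i=1}^n|f(x_i)-y_i|^2
$$
over $\mathcal B$ (Appendix A). For $\lambda=0$, the second term is $0$ for interpolants and $\infty$ otherwise.

Let $\mathbb H=\{v\in\mathbb C:\operatorname{Re}v>0\}$ and $\Sigma^2=\{r^2:r\in\Sigma\}$. The *harmonic measure* $\omega$ is the bounded harmonic function on $\mathbb H\setminus\Sigma^2$ with boundary values $1$ on $\Sigma^2$ and $0$ on the imaginary axis. Let $c_\Sigma=\omega'(0)>0$ be its derivative along the real axis. For $\Sigma=[1,\infty)$, we have
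$$
\omega(v)=\tfrac2\pi\operatorname{Re}\arcsin v,\qquad c_\Sigma=\tfrac2\pi .
$$
Finally, we set
$$
\varepsilon=\lambda\sqrt d+\frac dn,\qquad N=\log\frac1\varepsilon,\qquad \kappa=\sqrt{c_\Sigma N}.
$$

## 2 A universal minimum norm interpolant

Let $\beta_k$ be the error of best uniform approximation of $|t|$ on $[-2k,2k]$ by polynomials of degree at most $2k$. Bernstein (1914) proved that $\beta_k$ converges to a limit $\beta\approx0.2802$.

Let $\mathcal M$ be the space of even finite signed measures $\nu$ on $\mathbb R$ whose Fourier transform $\hat\nu(\xi)=\int\cos(\xi t)\,d\nu(t)$ vanishes on $[-1,1]$. Each $\nu\in\mathcal M$ is the second derivative of
$$
g_\nu(t)=-\frac1\pi\int_1^\infty\hat\nu(\xi)\,\frac{\cos\xi t}{\xi^2}\,d\xi .
$$

**Proposition 2.1.** *The problem $\min\{\|\nu\|:\nu\in\mathcal M,\ g_\nu(0)=1\}$ has a unique solution $\nu^*$, and $\|\nu^*\|=2/\beta$.*

The *universal profile* is
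$$
\Phi(r)=\mathbb E\,g_{\nu^*}(rZ)=-\frac1\pi\int_1^\infty\widehat{\nu^*}(\xi)\,e^{-r^2\xi^2/2}\,\frac{d\xi}{\xi^2}.
$$
It is continuous, with $\Phi(0)=1$ and $\Phi(r)=O(e^{-r^2/2})$.

**Theorem 2.2.** *Assume (1) and fix $p\in(0,1)$. Draw $x_1,\dots,x_n$ independently from $\mu=p\delta_0+(1-p)\mu_0$, and let $y_i=1_{\{x_i=0\}}$. Then for every $R>0$,*
$$
\frac{[f_n]}{\kappa\sqrt d}\to\frac2\beta,\qquad \sup_{0\le r\le R}\mathbb E_\theta\big|f_n(r\theta)-\Phi(\kappa r)\big|^2\to0 \tag{2}
$$
*in probability, uniformly over the choice of the minimizer $f_n$.*

The same profile describes exact interpolation of the whole distribution. For odd $d\geq3$, let $f_d^*$ be the radial function of least semi-norm with $f_d^*(0)=1$ which vanishes for $|x|\ge1$.

**Theorem 2.3.** *As $d\to\infty$ through odd integers,*
$$
\sup_{x\in\mathbb R^d}\big|f_d^*(x)-\Phi(\sqrt d\,|x|)\big|\to0,\qquad \frac{[f_d^*]}d\to\frac2\beta .
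$$
*The function $\Phi$ is non-increasing.*

The first limit is a rigorous form of the conjecture in Figure 1 of PPW. Linear growth of $[f_d^*]$ is due to Wojtowytsch (2024), who reports the constant as $1/\beta$. In our normalization, where the hat function on $\mathbb R$ has semi-norm $4$, it is $2/\beta$.

**Remark 2.4.** The two theorems add to Corollary 3.3 of PPW in several ways.

1. They cover polynomial sample sizes and exact interpolation. A finite sample acts like additional weight decay of strength $\sqrt d/n$, because residuals below $\sqrt{d/n}$ can be memorized cheaply.
2. No radial average is taken. By (2), the variance of $f_n$ over spheres tends to zero, so radial symmetry is learned.
3. In the sense of (2), $f_n(x)\approx f_d^*(r_dx)$ with $r_d=\sqrt{c_\Sigma\log(1/\varepsilon)/d}$.
4. The fixed-dimensional limit is not seen with $e^{o(d)}$ samples. At radius $(\kappa\sqrt d)^{-1/2}$, the radial average of $f_n$ tends to $1$ while $f_d^*$ tends to $0$.

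The proof follows the pattern of $\Gamma$-convergence. For the lower bound, analytic continuation forces a spectral gap in the rescaled distribution of biases (Appendix C). Recovery sequences are built from Blaschke products (Appendix D).

## 3 Convergence away from the data

We now consider general targets. Since $w\cdot x$ is of order $d^{-1/2}$ for a unit vector $w$, the bound $[f^*]\le\sqrt d$ allows the labels to vary on a scale of order one.

**Theorem 3.1.** *Assume (1). Draw $x_1,\dots,x_n$ independently from $\mu_0$, and let $y_i=f^*(x_i)$. Fix $\eta>0$ and a positive radius $r\notin\Sigma$.*

1. *With high probability, simultaneously for all targets with $[f^*]\le\sqrt d$,*
$$
\|f_n-f^*\|_{(r)}^2\le\varepsilon^{\omega(r^2)-\eta}.
$$
2. *There are deterministic radial targets with $[f^*]\le\sqrt d$ for which, with high probability,*
$$
\|f_n-f^*\|_{(r)}^2\ge\varepsilon^{\omega(r^2)+\eta}.
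$$
3. *With high probability, some $h$ with $[h]\le\sqrt d$ vanishes at all sample points and satisfies $\|h\|_{(r)}^2\geq(d/n)^{\omega(r^2)+\eta}$.*

The test sphere lies at a positive distance from the training distribution. It may lie inside the data, outside the data, or in a gap between two shells. In the third statement, the targets $h$ and $-h$ produce the same labels. No learning rule can therefore satisfy the first statement with a better exponent than minimum norm interpolation.

**Remark 3.2.** The upper bound extends to data $x=z+r\Lambda\theta$. Here $(z,\Lambda)$ may be any random pair, independent of $(r,\theta)$, with $|z|\le1$ and $\|\Lambda\|_{\rm op}\le1$. The error is then measured by $\mathbb E|f_n-f^*|^2(z+r\Lambda\theta)$. This covers an arbitrary bounded signal which is observed at noise levels in $\Sigma$ and tested at another noise level.

The result is specific to one hidden layer. For deeper ReLU networks, we again penalize the squares of all weights and leave the biases free.

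**Corollary 3.3.** *In the setting of Theorem 3.1 with $\lambda=0$, there are $r\in(0,1)$, $c>0$ and a target $f^*(x)=F(|x|)$, with $F$ independent of $d$, such that with high probability:*

1. *The shallow minimum norm interpolant satisfies $\|f_n-f^*\|_{(r)}\le(d/n)^c$.*
2. *In every architecture with two or more hidden layers of widths greater than $n$, every interpolant $f$ of least weight decay satisfies $\|f-f^*\|_{(r)}\geq1/2$.*

For comparison, Parkinson et al. (2024), who also penalize biases, rule out a reverse separation between one and two hidden layers when the training and test distributions agree.

## 4 Relating explicit regularization and implicit bias

We return to the distribution $\mu$ and the labels $y=1_{\{0\}}$ of Theorem 2.2. Consider the mean field network
$$
f(x)=\mathbb E_{(a,w,\tau)}\big[a\,\sigma\big(w\cdot x+\tau|w|/\sqrt d\big)\big].
$$
The weights $a,w$ are trained. The threshold $\tau$ is fixed, so the bias is tied to $|w|$.

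Initially, $\tau\sim N(0,1)$, $w$ is uniform on the sphere $|w|^2=\alpha\sqrt d$, and $a=\pm|w|$ with a fair sign, all independently. Each neuron then has output of order $\alpha$ on the data. We take the rotation invariant solution of the unregularized gradient flow
$$
(\dot a,\dot w)=\nabla_{(a,w)}\int\big(y-f_t\big)(x)\;a\,\sigma\big(w\cdot x+\tau|w|/\sqrt d\big)\,d\mu(x). \tag{3}
$$
It exists for all time (Appendix G).

**Theorem 4.1.** *Fix any $\alpha>0$. Let $t=t_d$ satisfy $t/\sqrt d\to\infty$ and $\log t=o(d)$, and set $\kappa^2=c_\Sigma\log(t/\sqrt d)$. Then (2) holds with $f_t$ in place of $f_n$. Moreover,*
$$
\tfrac12\,\mathbb E\big[a_t^2+|w_t|^2\big]\sim\tfrac2\beta\,\kappa\sqrt d .
$$

Thus the flow is norm optimal to leading order, both as a function and in its parameters. As in classification, the norm which is needed diverges as the loss tends to zero, and the initialization is forgotten. Since the norm diverges only logarithmically, the flow keeps up with the regularization path.

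The tied bias is essential to our proof. Together with symmetry, it keeps the activation hyperplanes fixed and makes (3) a mirror flow. We do not prove Theorem 4.1 for freely trained biases.

## 5 Comparison with numerical experiments

We ran no new experiments. PPW fit the factors $r_3=1/1.05$, $r_{15}=1/2.55$ and $r_{31}=1/3.5$. The corresponding values of $r_d\sqrt d$ are $1.65$, $1.52$ and $1.59$, in line with the scaling in Remark 2.4.

For $d=31$, $n=10^4$ and $\lambda=0$, our formula with $c_\Sigma\approx2/\pi$ gives $\kappa\approx1.9$. Only rough agreement can be expected, since $\log(n/d)$ is small and the trained networks are not certified minimizers.

## 6 Conclusion

For rotation invariant data in high dimension, the behavior of shallow networks away from the data can be computed.

1. The shape of the learned bump is universal. The data distribution enters its width only through the number $c_\Sigma$.
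2. Weight decay, finite samples and finite training time have the same leading order effect, through $\lambda\sqrt d$, $d/n$ and $\sqrt d/t$ respectively.
3. Shallow networks generalize to unseen radii at a sharp algebraic rate, while deeper networks need not.

The transition at $\log n\asymp d$ remains open, as does the gradient flow with free biases or finite samples.

## References

- S. Bernstein (1914). Sur la meilleure approximation de $|x|$ par des polynômes de degrés donnés. *Acta Math.* 37.
- E. Boursier, L. Pillaud-Vivien, N. Flammarion (2022). Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*.
- H. J. Brown, Y. Grabovsky (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
- S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer (2020). Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.
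- T. Cai, M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- L. Chizat, F. Bach (2020). Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*.
- L. Demanet, A. Townsend (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.
- S. Fisher, C. Micchelli (1980). The $n$-width of sets of analytic functions. *Duke Math. J.* 47.
- B. Hanin (2021). Ridgeless interpolation with shallow ReLU networks in 1D is nearest neighbor curvature extrapolation and provably generalizes on Lipschitz functions. Preprint.
- A. Kalavasis, I. Zadik, M. Zampetakis (2024). Transfer learning beyond bounded density ratios. Preprint.
- W. Li, L. Shi, H. Zhou (2026). Minimum-norm interpolation in weighted variation spaces: Direct and inverse problems. arXiv:2611.01105.
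- D. Lubinsky (2007). On the Bernstein constants of polynomial approximation. *Constr. Approx.* 25.
- G. Ongie, R. Willett, D. Soudry, N. Srebro (2020). A function space view of bounded norm infinite width ReLU nets: The multivariate case. *ICLR*.
- R. Parhi, R. Nowak (2021). Banach space representer theorems for neural networks and ridge splines. *JMLR* 22.
- J. Park, I. Pelakh, S. Wojtowytsch (2023). Minimum norm interpolation by perceptra: Explicit regularization and implicit bias. *NeurIPS*; arXiv:2311.06138.
- S. Parkinson, G. Ongie, R. Willett, O. Shamir, N. Srebro (2024). Depth separation in norm-bounded infinite-width neural networks. *COLT*.
- E. Saff, V. Totik (1997). *Logarithmic Potentials with External Fields*. Springer.
- P. Savarese, I. Evron, D. Soudry, N. Srebro (2019). How do infinite width bounded norm networks look in function space? *COLT*.
- N. Srebro, K. Sridharan, A. Tewari (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896.
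- J. Town, E. Boursier, B. Lewis, M. Englert, R. Lazić (2026). Mildly overparameterized ReLU networks on orthogonal data: Incremental learning and implicit bias. arXiv:2605.27097.
- S. Wojtowytsch (2024). Optimal bump functions for shallow ReLU networks: Weight decay, depth separation, curse of dimensionality. *JMLR* 25; arXiv:2209.01173.
- B. Woodworth et al. (2020). Kernel and rich regimes in overparametrized models. *COLT*.

# Appendix

## A Barron functions and harmonic measure

**Barron functions.** Let $\Pi$ represent $h$. For random vectors $X,X'$, Minkowski's inequality gives
$$
\|h(X)-h(X')\|_{L^2}\le[h]\sup_{|w|=1}\|w\cdot(X-X')\|_{L^2},\qquad\text{so}\qquad \|h-h(0)\|_{(r)}\le\frac{r[h]}{\sqrt d}. \tag{A.1}
$$
For affine maps and for Schwartz functions $g(t)=\int\sigma(t-s)g''(s)\,ds$, we have
$$
[h(z+\Lambda\,\cdot)]\le\int|\Lambda^Tw|\,d|\Pi|,\qquad [x\mapsto g(w\cdot x)]\le|w|\,\|g''\|. \tag{A.2}
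$$
The heat equation and $\sigma''=\delta_0$ yield
$$
\frac d{dv}\,\mathbb E\,h(\sqrt v\,G)=\frac1{\sqrt{8\pi v}}\int e^{-b^2/2v}\,d\Pi(w,b). \tag{A.3}
$$
As the Laplace transform is injective, $h$ determines the even part of the $b$-marginal of $\Pi$. If $g$ is even and $g''$ is a finite measure, then $x\mapsto\mathbb Eg(\theta\cdot x)$ is represented by the product of the uniform measure and $g''$. Hence
$$
[x\mapsto\mathbb E\,g(\theta\cdot x)]=\|g''\|. \tag{A.4}
$$

Given $n$ points, the vectors $\pm(\sigma(w\cdot x_i+b)-\sigma(b))_{i\le n}$ with $|w|=1$ form a compact set, since it suffices to consider $|b|\le\max_i|x_i|$. By Carathéodory's theorem, $h$ agrees at these points with a network of $n+1$ neurons and weight decay at most $[h]$. This proves the claims about $J$ in Section 1.2.

**Harmonic measure.** The letter $K$ always denotes a finite union of non-degenerate compact intervals in $\Sigma$. The harmonic measure $\omega_K$ of $K^2$ is continuous on $\overline{\mathbb H}$. It is the Green potential of a finite positive measure $\mathfrak e_K$ on $K^2$ (Saff and Totik, 1997, Chapter II):
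$$
\omega_K(v)=\int\log\Big|\frac{u+v}{u-v}\Big|\,d\mathfrak e_K(u),\qquad c_K:=\omega_K'(0)=\int\frac2u\,d\mathfrak e_K(u).
$$
Consequently:

- $\omega_K(v)=(c_K+O(|v|))\operatorname{Re}v$ near $0$;
- $\omega_K(v)\le C\operatorname{Re}v$ on $\mathbb H$;
- $\omega_K(v)\geq cv$ on every bounded interval $[0,R]$.

By the maximum principle, $\omega_K\le\omega$ and $c_K\le c_\Sigma$, and $\omega<1$ off $\Sigma^2$. As $K$ exhausts the interior of $\Sigma$, Harnack's theorem and the extended maximum principle give $\omega_K\to\omega$ off $\Sigma^2$. Reflection across the imaginary axis then gives $c_K\to c_\Sigma$.

**An interpolation principle.** On a compact interval $I$, the Gagliardo–Nirenberg inequality reads
$$
\|\phi\|_{C^1}\le C_\ell\,\|\phi\|_{L^1}^{1-2/(\ell+1)}\,\|\phi\|_{C^\ell}^{2/(\ell+1)},\qquad \ell\geq2.
$$
If $\|\phi_d\|_{C^\ell(I)}=O(N)$ for every $\ell$, it follows for $a>0$ that
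$$
\|\phi_d\|_{L^1(I)}\le e^{-aN+o(N)}\quad\Longrightarrow\quad\|\phi_d\|_{C^1(I)}\le e^{-aN+o(N)}. \tag{A.5}
$$

## B The limiting variational problem

Let $\mathcal S$ be the set of real even functions $g$ with $\hat g\in C_c^\infty(\{|\xi|>1\})$.

**Lemma B.1.** *For $\nu\in\mathcal M$ there are $g_j\in\mathcal S$ such that $\|g_j''\|\le\|\nu\|$, $g_j''\to\nu$ against bounded continuous functions, and $g_j(0)\to g_\nu(0)$.*

*Proof.* Fix an even Schwartz function $\varphi$ with $0\le\varphi\le1=\varphi(0)$ and $\operatorname{supp}\hat\varphi\subseteq[-1,1]$. Let $\delta=1/j$. Push $\nu$ forward by $t\mapsto t/(1+2\delta)$, multiply by $\varphi(\delta t)$, and convolve with the probability density proportional to $\varphi(t/\delta)$.

The result has a smooth Fourier transform supported in $\{1+\delta\le|\xi|\le1/\delta\}$, so it equals $g_j''$ for some $g_j\in\mathcal S$. The first two properties are immediate. The third follows by dominated convergence in the definition of $g_\nu$. ∎

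*Proof of Proposition 2.1 and Theorem 2.3.*

**Step 1. Alternation points.** Let $p_k$ be the even polynomial which attains $\beta_k$, and let $e_k=|t|-p_k$. By Descartes' rule, $V=\operatorname{span}\{1,t,t^2,t^4,\dots,t^{2k}\}$ is a Haar space of dimension $k+2$ on $[0,\infty)$, and $e_k'$ has at most $k$ positive zeros. The $k+2$ alternation points of $e_k$ in $[0,2k]$ are therefore $0=t_{k,0}<\dots<t_{k,k+1}=2k$. The interior ones are exactly the positive critical points.

The scaled Chebyshev polynomial $T_{2k}(t/2k)$ alternates at $s_j=2k\sin\frac{j\pi}{2k}$, $0\le j\le k$. We claim that
$$
t_{k,j}\geq s_{j-1}\qquad(1\le j\le k). \tag{B.1}
$$
Otherwise, for one choice of sign, $e_k\pm\beta_kT_{2k}(t/2k)$ would be alternately non-negative and non-positive at the $k+3$ points
$$
t_{k,0}<\dots<t_{k,j}<s_{j-1}<\dots<s_k.
$$
An element of $V$ with this property vanishes identically, but here the coefficient of $t$ is $1$.

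**Step 2. A dual certificate.** Let $q_k(t)=(p_k(t)-p_k(0))/t$, and let $M_k$ be its maximum modulus on $[-2k,2k]$. The function $Q_k(z)=q_k(2k\sin(z/2k))$ has exponential type at most one, is bounded by $M_k$ on $\mathbb R$, and vanishes at $0$.

By Bernstein's inequality, $|Q_k|\le M_k/2$ on $[-\frac12,\frac12]$. Hence $|q_k|$ attains its maximum where $|t|\geq1/4$, and $M_k\le1+8\beta_k$.

Since $|Q_k(z)|\le M_ke^{|\operatorname{Im}z|}$, a subsequence of $p_k$ converges locally uniformly to an even entire function $B$ with $|B(z)|\le C(1+|z|)e^{|\operatorname{Im}z|}$. Its spectrum lies in $[-1,1]$, and $e=|t|-B$ satisfies $|e|\le\beta$ on $\mathbb R$.

For $g\in\mathcal S$, we have $\int Bg''=0$ and $\int|t|g''=2g(0)$. By Lemma B.1,
$$
\int e\,d\nu=2g_\nu(0)\qquad\text{for all }\nu\in\mathcal M.
$$
Thus $g_\nu(0)=1$ implies $\|\nu\|\geq2/\beta$. Equality requires that $\nu$ is concentrated on $\{|e|=\beta\}$.

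**Step 3. Uniqueness.** The entire function $t-B(t)$ is not constant, because $B$ is even. The positive points $t_1<t_2<\dots$ at which $|e|=\beta$ are therefore strict local extrema without a finite accumulation point. Each is a limit of critical points of $e_k$, so (B.1) gives $t_j\geq(j-1)\pi$.

Let $\nu\in\mathcal M$ be concentrated on $\{0,\pm t_1,\pm t_2,\dots\}$. Define
$$
\Delta(z)=z\prod_j\Big(1-\frac{z^2}{t_j^2}\Big),\qquad P_\nu(z)=\Delta(z)\int\frac{d\nu(t)}{z-t}.
$$
The function $P_\nu$ is even and entire. It has exponential type, since $\Delta$ does and $|\Delta(z)/(z-t)|\le\max_{|\zeta-z|\le2}|\Delta(\zeta)|$ at each zero $t$ of $\Delta$.

Suppose that $\operatorname{Im}z\geq|\operatorname{Re}z|$ and $z\neq0$. Then $|1-z^2/t^2|$ decreases in $t>0$, so $|\Delta(z)|\le C(1+|z|^2)|\sin z|$. Moreover,
$$
\Big|\int\frac{d\nu(t)}{z-t}\Big|=\Big|\int_1^\infty e^{iz\xi}\,\hat\nu(\xi)\,d\xi\Big|\le\|\nu\|\,\frac{e^{-\operatorname{Im}z}}{\operatorname{Im}z}.
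$$
Hence $|P_\nu(z)|\le C(1+|z|)$ whenever $|\operatorname{Im}z|\geq|\operatorname{Re}z|$. The Phragmén–Lindelöf principle extends this bound to the remaining two sectors. Being even, $P_\nu$ is constant.

The linear map $\nu\mapsto P_\nu$ is injective, so these measures form a space of dimension at most one. At most one of them satisfies $g_\nu(0)=1$.

**Step 4. The functions $f_d^*$.** Let $d=2k+1$. By Wojtowytsch (2024, Theorem 3.1 and the subsequent discussion, arXiv numbering), $f_d^*$ exists, is unique, and is non-increasing in $|x|$. It has the form $1+\sum_ic_i\,\mathbb E\sigma(\theta\cdot x-b_i)$ with $b_i\in[0,1]$. We can thus write
$$
f_d^*(x)=\mathbb E\,g_k(2k\,\theta\cdot x),\qquad g_k(t)=1+\frac12\int\big(|t-s|-|s|\big)\,d\nu_k(s),
$$
with an even measure $\nu_k$ on $[-2k,2k]$. By (A.4), $[f_d^*]=2k\|\nu_k\|$.

The density of $\theta_1$ is proportional to $(1-t^2)^{k-1}$. For $r\geq1$ and $|s|\le2k$, it follows that
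$$
\mathbb E|2kr\theta_1-s|=\sum_{j=0}^k c_j'\,s^{2j}r^{1-2j},\qquad c_j'\neq0.
$$
A function of the above form therefore vanishes for $|x|\geq1$ exactly when its measure annihilates all polynomials of degree at most $2k$ and integrates $|s|$ to $2$. By the Hahn–Banach theorem, the least mass of such a measure is $2/\beta_k$. Thus $\|\nu_k\|=2/\beta_k$ and $[f_d^*]/d\to2/\beta$.

**Step 5. Passing to the limit.** Let $\nu$ be a weak-$*$ limit of a subsequence of $\nu_k$. Then $\|\nu\|\le2/\beta$, and $\hat\nu_k\to\hat\nu$ weakly-$*$ in $L^\infty$.

Fix $s<1$. For $0<\xi\le s$, the entire function $t\mapsto(\cos\xi t-1)/\xi^2$ is bounded by $|t|^2e^{s|\operatorname{Im}t|}$. On the Bernstein ellipse of $[-2k,2k]$ with parameter $e^\eta$, we have $|\operatorname{Im}t|\le2k\sinh\eta$. The function is therefore approximated on $[-2k,2k]$ by polynomials of degree $2k$ with error at most $C_\eta k^2e^{2k(s\sinh\eta-\eta)}$. For small $\eta$ this tends to zero.

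Hence $\xi^{-2}\hat\nu_k(\xi)\to0$ uniformly on $(0,s]$, and $\nu\in\mathcal M$. The moment conditions show that $g_k$ has compact support, so
$$
g_k(t)=-\frac1\pi\int_0^\infty\hat\nu_k(\xi)\,\frac{\cos\xi t}{\xi^2}\,d\xi\longrightarrow g_\nu(t).
$$
In particular $g_\nu(0)=1$. Together with Steps 2 and 3, this proves Proposition 2.1 and shows that the whole sequence $\nu_k$ converges to $\nu^*$.

The $g_k$ are uniformly bounded and uniformly Lipschitz, and $2k\theta_1/\sqrt d$ converges to $Z$ in law. Thus $f_d^*(re_1/\sqrt d)\to\Phi(r)$ for each $r$. These functions are monotone, and the limit is continuous with the same values at $0$ and $\infty$. The convergence is therefore uniform. ∎

## C Analytic continuation and the lower bound

In Appendices C and D, $N=N_d$ is any sequence with $N\to\infty$ and $N=o(d)$, and $\kappa^2=c_\Sigma N$. We call a sequence $h=h_d\in\mathcal B$ *small on the data* if
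$$
h(0)=O(1),\qquad [h]=O(\sqrt{Nd}),\qquad \int_{|x|\le R}h^2\,d\mu_0\le e^{-N+o(N)}\quad\text{for every fixed }R.
$$
Write $\chi=|G|/\sqrt d$ and
$$
F_h(v)=\mathbb E\,h\big(\sqrt{v/d}\,G\big),\qquad M_h(v)=\mathbb E\,h\big(\sqrt{v/d}\,G\big)^2=\mathbb E\,\|h\|^2_{(\chi\sqrt v)} .
$$

**Lemma C.1.** *Let $h$ be small on the data, $K\subset\operatorname{int}\Sigma$ and $\eta\in(0,1)$. Then:*

*(a) $\sup_{K^2}M_h\le e^{-N+o(N)}$.*

*(b) For large $d$ and all $v\geq1/N$, we have $M_h(v)\le C(Nv)^3e^{-(1-\eta)N\omega_K(v)}$.*

*(c) For every fixed positive $r\notin\Sigma$, we have $\|h\|_{(r)}^2\le e^{-N\omega(r^2)+o(N)}$.*

*Proof.* **Step 1. Reduction to two dimensions.** Expand $h^2$ using a representing measure. Each product of at most two neurons depends only on the projection of the input to a plane. For the input $\sqrt{v/d}\,G$, write this projection as $y/\sqrt d$. Then $y$ has density $(2\pi v)^{-1}e^{-|y|^2/2v}$, and each neuron $\sigma(w\cdot x+b)-\sigma(b)$ is bounded by $|y|/\sqrt d$.

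This density is holomorphic in $v\in\mathbb H$. Its modulus is $|v|/\operatorname{Re}v$ times the Gaussian density of variance $|v|^2/\operatorname{Re}v$. Thus $M_h$ extends holomorphically to $\mathbb H$, with
$$
|M_h(v)|\le4\Big(h(0)^2+\frac{[h]^2}d|v|\Big)\Big(\frac{|v|}{\operatorname{Re}v}\Big)^2. \tag{C.1}
$$

For the input $r\theta$, the density of $y$ is instead
$$
\frac{d-2}{2\pi dr^2}\Big(1-\frac{|y|^2}{dr^2}\Big)_+^{(d-4)/2}.
$$
Let $I\subset(0,\infty)$ be a compact interval. For $r\in I$ and large $d$, the $r$-derivatives of this density up to order $\ell$ are bounded by $C_\ell(1+|y|)^{2\ell}e^{-c|y|^2}$. Together with Cauchy's estimates for $M_h$, this gives
$$
\|M_h\|_{C^\ell(I)}+\big\|r\mapsto\|h\|_{(r)}^2\big\|_{C^\ell(I)}\le C_\ell\big(h(0)^2+[h]^2/d\big)=O(N). \tag{C.2}
$$

**Step 2. Proof of (a).** Choose $\delta>0$ such that $\chi K\subset\Sigma$ whenever $|\chi-1|\le\delta$. On the complementary event, use (A.1) and Gaussian concentration. For a suitable $R$, a change of variables yields
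$$
\int_{K^2}M_h(v)\,dv\le C\int_{|x|\le R}h^2\,d\mu_0+CNe^{-cd}\le e^{-N+o(N)}.
$$
Now apply (A.5) and (C.2).

**Step 3. Proof of (b).** By (C.1), $|M_h(v)|\le C|Nv|^3$ for $\operatorname{Re}v\geq1/N$. The function
$$
\log\big|M_h(v)/(Nv)^3\big|+(1-\eta)N\omega_K(v)
$$
is subharmonic and bounded above on $\{\operatorname{Re}v>1/N\}\setminus K^2$. It is non-positive on $K^2$ by (a). It is at most $C$ on the line $\operatorname{Re}v=1/N$, where $\omega_K\le C/N$. The extended maximum principle gives (b).

**Step 4. Proof of (c).** Given $\delta>0$, take $K$ large and $\eta$ small. By (b), $M_h\le e^{-N(\omega(r^2)-\delta)}$ on a fixed neighborhood of $r^2$ for large $d$. Since $\chi$ concentrates at $1$, the integral of $M_h$ over this neighborhood dominates $c\int_I\|h\|_{(s)}^2\,ds$ for a fixed interval $I$ around $r$. Apply (A.5) and (C.2), and let $\delta\to0$. ∎

**Proposition C.2.** *Let $h$ be small on the data with $h(0)\to1$.*

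*(a) If $\Pi$ represents $h$ and $\|\Pi\|=O(\kappa\sqrt d)$, then*
$$
\lim_{T\to\infty}\liminf_{d\to\infty}\frac{|\Pi|\big(\{|b|\le T/(\kappa\sqrt d)\}\big)}{\kappa\sqrt d}\geq\frac2\beta .
$$
*In particular, $[h]\geq(2/\beta-o(1))\kappa\sqrt d$.*

*(b) If $[h]\le(2/\beta+o(1))\kappa\sqrt d$, then (2) holds with $h$ in place of $f_n$.*

*Proof.* **Step 1. The spectral gap.** Let $\nu_d$ be the even part of the push-forward of $\Pi/(\kappa\sqrt d)$ under $(w,b)\mapsto\kappa\sqrt d\,b$. By (A.3),
$$
\frac d{du}F_h(u/\kappa^2)=\frac{H_d(u)}{\sqrt{8\pi u}},\qquad H_d(u)=\int e^{-t^2/2u}\,d\nu_d(t). \tag{C.3}
$$
The functions $H_d$ are holomorphic on $\mathbb H$ and bounded there by $C_0=\max\{1,\sup_d\|\nu_d\|\}$.

Fix $K\subset\operatorname{int}\Sigma$. By Lemma C.1(a), $|F_h|\le\sqrt{M_h}\le e^{-N/2+o(N)}$ on $K^2$. By (C.3) and Cauchy's estimates, each derivative of $F_h$ is $O(\kappa)$ there. Thus (A.5) gives $|H_d(\kappa^2v)|\le e^{-N/2+o(N)}$ on $K^2$. The maximum principle yields, for $\eta\in(0,1)$ and large $d$,
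$$
|H_d(u)|\le C_0\exp\Big(-\frac{1-\eta}2\,N\,\omega_K(u/\kappa^2)\Big),\qquad u\in\mathbb H. \tag{C.4}
$$

Pass to a subsequence along which $\nu_d\to\nu$ weakly-$*$. Then $H_d\to H$ pointwise, where $H(u)=\int e^{-t^2/2u}d\nu$. Also $N\omega_K(u/\kappa^2)\to(c_K/c_\Sigma)\operatorname{Re}u$. Letting $K$ grow and $\eta\to0$, we obtain $|H(u)|\le C_0e^{-\operatorname{Re}u/2}$. By Parseval's identity,
$$
\frac{H(u)}{\sqrt{8\pi u}}=\frac1{2\pi}\int_0^\infty\hat\nu(\xi)\,e^{-u\xi^2/2}\,d\xi .
$$
This is a Laplace transform in the variable $\xi^2/2$. By the Paley–Wiener theorem, $\hat\nu$ vanishes on $[0,1]$, so $\nu\in\mathcal M$.

**Step 2. The normalization.** Let $v_1=\min K^2$. We have $F_h(v_1)\to0$, and (C.4) gives $|H_d(u)|\le C_0e^{-cu}$ on $(0,\kappa^2v_1]$. Integrating (C.3) and using dominated convergence, we find that
$$
F_h(u/\kappa^2)\to-\int_u^\infty\frac{H(s)}{\sqrt{8\pi s}}\,ds=\mathbb E\,g_\nu(\sqrt u\,Z), \tag{C.5}
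$$
uniformly for $u$ in bounded subsets of $[0,\infty)$. At $u=0$, this gives $g_\nu(0)=1$.

Every limit point $\nu$ therefore has $\|\nu\|\geq2/\beta$. If (a) failed, a diagonal subsequence would produce a limit point of smaller mass. This proves (a). So far, smallness on the data was used only through the conclusion of Lemma C.1(a).

**Step 3. Radial symmetry.** Under the hypothesis of (b), choose $\|\Pi\|\le[h]+1$. Every limit point is then $\nu^*$, so (C.5) holds along the whole sequence with limit $\Phi(\sqrt u)$.

Let $e=e_d$ be any unit vectors and $\Lambda=I-\frac12ee^T$. The density of $\Lambda G$ is at most twice that of $G$, so $M_{h\circ\Lambda}\le2M_h$ on $(0,\infty)$. Steps 1 and 2 thus apply to $h\circ\Lambda$. By (A.2),
$$
\Big(\frac2\beta-o(1)\Big)\kappa\sqrt d\le\int|\Lambda w|\,d|\Pi|\le\|\Pi\|-\frac38\int(w\cdot e)^2\,d|\Pi| .
$$
Hence $\sup_{|e|=1}\int(w\cdot e)^2\,d|\Pi|=o(\kappa\sqrt d)$.

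The covariance of two $1$-Lipschitz functions of $w\cdot G$ and $w'\cdot G$ is at most $|w\cdot w'|$ in modulus. By the Cauchy–Schwarz inequality,
$$
\operatorname{Var}h\Big(\frac{\sqrt u\,G}{\kappa\sqrt d}\Big)\le\frac u{\kappa^2d}\iint|w\cdot w'|\,d|\Pi|\,d|\Pi|=u\cdot o(1).
$$

**Step 4. Uniformity in the radius.** By Step 3, $h(rG/\sqrt d)-\Phi(\kappa r)\to0$ in $L^2$, uniformly for $\kappa r\le T$. For large $T$ and $T/\kappa\le r\le R$, Lemma C.1(b) gives
$$
M_h(r^2)\le C(\kappa r)^6e^{-c\kappa^2r^2}.
$$
Both this bound and $\Phi(\kappa r)$ are uniformly small as $T\to\infty$. The convergence is therefore uniform on $[0,R]$.

Finally, couple $\theta=G/|G|$. Since $\mathbb E(\chi-1)^2\le2/d$, inequality (A.1) gives
$$
\|h(rG/\sqrt d)-h(r\theta)\|_{L^2}\le\sqrt2\,R\,[h]/d=O(\sqrt{N/d})\to0. \qquad ∎
$$

## D Recovery sequences

**Lemma D.1.** *Fix $\delta\in(0,1)$. For large $d$ there are even functions $g_d$, bounded in Schwartz space, such that the radial function $u_d(x)=\mathbb E\,g_d(\kappa\,G\cdot x)$ satisfies*
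$$
u_d(0)=1,\qquad [u_d]\le\kappa\sqrt d\,\|g_d''\|,\qquad u_d(x)^2\le e^{-(1+\delta)N}\quad\text{for }|x|\in\Sigma.
$$
*They can be chosen to have either one of the following properties, with $C$ independent of $\delta$.*

*(a) $\|g_d''\|\le2/\beta+C\delta$.*

*(b) $\|u_d\|_{(r)}^2\geq e^{-N(\omega(r^2)+C\delta)}$ for a given positive $r\notin\Sigma$.*

*Proof.* **Step 1. A Blaschke product.** Take $K=\Sigma\cap[1,R]$, where $R^2\geq1/\delta$ and $R\notin\partial\Sigma$. Let $L=(\frac12+\delta)N$. Choose points $v_j\in K^2$, depending on $d$, such that $\frac1L\sum_j\delta_{v_j}\to\mathfrak e_K$ weakly. Set
$$
B_d(v)=e^{-\delta Lv}\prod_j\frac{v_j-v}{v_j+v}.
$$
Then $|B_d|\le1$ on $\overline{\mathbb H}$.

The Green kernel is non-negative and lower semi-continuous. Whenever $v_d'\to v\in K^2$, it follows that
$$
\liminf\Big(-\frac1L\log|B_d(v_d')|\Big)\geq\omega_K(v)=1.
$$
For $v\geq R^2$, the exponential factor gives $|B_d(v)|\le e^{-L}$. Off $K^2$ the kernel is continuous. Therefore
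$$
\sup_{\Sigma^2}|B_d|\le e^{-L+o(L)},\qquad |B_d(r^2)|=e^{-L(\omega_K(r^2)+\delta r^2)+o(L)}\quad(r\notin\Sigma). \tag{D.1}
$$

On the imaginary axis, $B_d(i\zeta)=e^{-i\phi(\zeta)}$ with $\phi(\zeta)=\delta L\zeta+2\sum_j\arctan(\zeta/v_j)$. Each derivative of $\phi$ is uniformly $O(N)$, and
$$
S:=2\phi'(0)=(1+2\delta)(c_K+\delta+o(1))N.
$$
In particular, $\sqrt S/\kappa$ converges to a positive number which is at most $1+C\delta$.

**Step 2. Replacing an exponential by the product.** Take $g\in\mathcal S$ with $g(0)=1$. Then
$$
P(u):=\mathbb E\,g(\sqrt u\,Z)=\int\psi(s)\,e^{-us}\,ds,\qquad \hat g(\xi)=\pi|\xi|\,\psi(\xi^2/2),
$$
where $\psi\in C_c^\infty$ is supported in $[\frac12+s_0,\infty)$ for some $s_0>0$. Define
$$
P_d(u)=B_d(u/S)\,e^{u/2}P(u).
$$
On $\overline{\mathbb H}$, we have $|P_d(u)|\le C_\ell(1+|u|)^{-\ell}e^{-s_0\operatorname{Re}u}$ for every $\ell$. Thus $P_d$ is the Laplace transform of a real function $\psi_d$ supported in $[s_0,\infty)$.

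On the imaginary axis, $P_d(i\zeta)=e^{i\vartheta(\zeta)}P(i\zeta)$ with $\vartheta(\zeta)=\zeta/2-\phi(\zeta/S)$. Here $\vartheta(0)=\vartheta'(0)=0$, and each higher derivative is uniformly $O(1/N)$. Hence $P_d(i\,\cdot)\to P(i\,\cdot)$ in Schwartz space, and so $\psi_d\to\psi$.

Let $\tilde g_d$ have the Fourier transform $\pi|\xi|\psi_d(\xi^2/2)$. The supports stay away from $0$, so $\tilde g_d\to g$ in Schwartz space. Put $g_d(t)=\tilde g_d(\sqrt S\,t/\kappa)/\tilde g_d(0)$. For $|x|=r$, we obtain
$$
u_d(x)=\frac{B_d(r^2)\;e^{Sr^2/2}P(Sr^2)}{\tilde g_d(0)} .
$$
Since $e^{u/2}P(u)$ is bounded, (D.1) gives the smallness on $\Sigma$. The bound on $[u_d]$ follows from (A.2).

**Step 3. The choice of $g$.** For (a), Lemma B.1 applied to $\nu^*$ provides $g$ with $\|g''\|\le2/\beta+\delta$. For (b), take $\psi\geq0$ supported in $(\frac12,\frac12+\delta)$ with integral one. Then $e^{u/2}P(u)\geq e^{-\delta u}$ for $u\geq0$. The claim follows from (D.1) and $\omega_K\le\omega$. ∎

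## E Finite samples

In this appendix, we assume (1), set $N=\log(1/\varepsilon)$, and sample from $p\delta_0+(1-p)\mu_0$ with $0\le p<1$. Note that $\log n\le C\log(n/d)$.

**Lemma E.1.** *With high probability, all $h\in\mathcal B$ and all positive integers $R\le\sqrt n$ satisfy*
$$
(1-p)\int_{|x|\le R}h^2\,d\mu_0\le\frac2n\sum_{x_i\neq0}h(x_i)^2+C_R\,\frac{(|h(0)|+[h])^2}d\,\varepsilon N^3 .
$$

*Proof.* Consider a non-negative loss which is bounded by $b$ and has an $H$-Lipschitz derivative, and a class with worst-case Rademacher complexity $\mathcal R_n$. By Theorem 1 of Srebro, Sridharan and Tewari (2010), with probability $1-\delta$ the population and empirical risks satisfy, uniformly over the class,
$$
L\le2\hat L+C\Big(H\,\mathcal R_n^2\log^3n+\frac{b\log(1/\delta)}n\Big).
$$
Apply this with $\delta=1/n$ to $\{h\,1_{\{0<|x|\le R\}}:|h(0)|+[h]\le1\}$. Use the square loss, smoothly truncated outside the range of this class. By PPW, Lemma D.2, we have $\mathcal R_n\le C(1+R)/\sqrt n$. The claim follows by homogeneity, a union bound over $R$, and the inequality $(d/n)\log^3n\le C\varepsilon N^3$. ∎

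**Lemma E.2.** *Let $\phi:\Sigma\to[-1,1]$ be deterministic and measurable, possibly depending on $d$. With high probability, there is $h\in\mathcal B$ such that $h(0)=0$, $h(x_i)=\phi(|x_i|)$ for all $x_i\ne0$, and $[h]\le\sqrt n\log^6n$.*

*Proof.* Adding sample points only strengthens the claim, so assume $p=0$. Write $x_i=r_i\theta_i$ and $\ell=\log n$. We condition on the radii, which satisfy $1\le r_i\le\ell$ with high probability.

For a function on $X=\{0,x_1,\dots,x_n\}$, let $[\,\cdot\,]_X$ be the infimum of the semi-norms of its extensions. By (A.2) and a smooth cut-off,
$$
[\cos(w\cdot x+c)]_X\le C|w|\big(1+\max_i|w\cdot x_i|\big). \tag{E.1}
$$
Let $w=\ell G$, $A=\max_i|w\cdot x_i|$ and $k(x)=\mathbb E_w\cos(w\cdot x)=e^{-\ell^2|x|^2/2}$. Then $\mathbb E_wA^2\le C\ell^5$.

**Step 1. An approximate interpolant.** Set $c_i=\phi(r_i)/r_i$ and $V=\sum_ic_i\cos(w\cdot x_i)\,\theta_i$. Define
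$$
h_1(x)=2\,\mathbb E_w\big[\cos(w\cdot x)\,V\cdot x\big]=\sum_ic_i\,(\theta_i\cdot x)\{k(x-x_i)+k(x+x_i)\}.
$$
With high probability, $|\theta_i\cdot\theta_j|\le1/2$ for all $i\neq j$, and hence $|x_i\pm x_j|\geq1$. Then $h_1$ takes the required values up to an error $O(n\ell e^{-\ell^2/2})$.

The matrix $(k(x-x'))_{x,x'\in X}$ differs from the identity by at most $e^{-\ell^2/2}$ in each entry. By (E.1), each translate of $k$ has $[\,\cdot\,]_X\le C\ell^4\sqrt d$. The error can therefore be corrected at cost $O(n^2\ell^5\sqrt d\,e^{-\ell^2/2})=o(1)$.

**Step 2. Its semi-norm.** Fix a Schwartz function $\zeta$ with $\int\zeta(s)\sin(st)\,ds=t$ for $|t|\le1$. Let $T=\max_i|V\cdot x_i|$. If $T>0$, then on $X$
$$
2\cos(w\cdot x)\,V\cdot x=T\int\zeta(s)\Big\{\sin\big((w+sV/T)\cdot x\big)-\sin\big((w-sV/T)\cdot x\big)\Big\}\,ds.
$$
By (E.1), this function has $[\,\cdot\,]_X\le C(1+A)(T|w|+|V|)$. The same bound is trivial if $T=0$.

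For fixed $w$, the summands of $V$ are independent and odd in $\theta_i$, so $\mathbb E_\theta|V|^2\le n$. Given $\theta_j$, the terms of $V\cdot\theta_j$ with $i\neq j$ are independent, symmetric and bounded by $|\theta_i\cdot\theta_j|$. Their sum is sub-Gaussian with variance proxy $n/d$, and the remaining term is bounded by one. Hence $\mathbb E_\theta T^2\le C\ell^3n/d$.

The Cauchy–Schwarz inequality now gives $\mathbb E_\theta[h_1]_X\le C\ell^5\sqrt n$. Markov's inequality concludes the proof. ∎

**Corollary E.3.** *Let $u$ be deterministic, continuous and radial, with $u^2\le\varepsilon^{1+\delta}$ on the support of $\mu_0$. With high probability, there is $h\in\mathcal B$ with $h(0)=0$ and*
$$
[h]+\frac1{2n\lambda}\sum_{x_i\neq0}|u(x_i)-h(x_i)|^2\le C\sqrt d\,N^6\varepsilon^{\delta/2}.
$$

*Proof.* If $\lambda\sqrt d\geq\varepsilon/2$, take $h=0$. Otherwise $n\le2d/\varepsilon$ and $\log n\le CN$. In that case, apply Lemma E.2 to $\varepsilon^{-(1+\delta)/2}u$. ∎

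## F Proofs of the convergence theorems

Below, we restrict to events of probability tending to one. We then argue along an arbitrary sequence of outcomes in these events and of admissible functions. This gives the stated uniformity.

*Proof of Theorem 2.2.* Take $u_d$ from Lemma D.1(a) and the corresponding $h$ from Corollary E.3. With high probability,
$$
J(f_n)\le J(u_d-h)\le(2/\beta+C\delta)\kappa\sqrt d+o(\sqrt d).
$$
Letting $\delta\to0$ sufficiently slowly, we obtain $J(f_n)\le(2/\beta+o(1))\kappa\sqrt d$.

The empirical mean squared error is at most $2\lambda J(f_n)\le C\varepsilon\kappa$. With high probability, at least $pn/2$ samples lie at the origin, so $f_n(0)\to1$. Lemma E.1 gives $\int_{|x|\le R}f_n^2\,d\mu_0\le C_R\varepsilon N^4$. Thus $f_n$ is small on the data, and Proposition C.2 applies. ∎

*Proof of Theorem 3.1.* **Step 1. The upper bound.** We show that, with high probability,
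$$
[h]\le2\sqrt d\quad\text{and}\quad\frac1n\sum_ih(x_i)^2\le2\varepsilon\qquad\Longrightarrow\qquad\|h\|_{(r)}^2\le\varepsilon^{\omega(r^2)-o(1)}. \tag{F.1}
$$
A fixed positive fraction of the samples satisfies $|x_i|\le2$. At one of them, $|h(x_i)|\le C$, and so $|h(0)|\le C\sqrt d$. Lemma E.1 then gives $\int_{|x|\le R}h^2d\mu_0\le C_R\varepsilon N^3$.

In particular, $\|h\|_{(s)}\le C$ for some $s\le2$. By (A.1), $h(0)=O(1)$. Thus $h$ is small on the data, and (F.1) follows from Lemma C.1(c). Since $J(f_n)\le J(f^*)\le\sqrt d$, we may apply (F.1) to $h=f_n-f^*$.

**Step 2. The lower bounds.** Abbreviate $\omega=\omega(r^2)<1$. Apply Lemma D.1(b) with $(1+\eta)N$ in place of $N$, and put $f^*=u_d/N$. If $\delta$ is small, there is $\eta'<\eta$ such that, for large $d$,
$$
[f^*]\le\sqrt d,\qquad (f^*)^2\le\varepsilon^{1+\eta}\ \text{ on }\operatorname{supp}\mu_0,\qquad\|f^*\|_{(r)}^2\geq\varepsilon^{\omega+\eta'} .
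$$
By Corollary E.3, $[f_n]\le J(f_n)\le C\sqrt dN^6\varepsilon^{\eta/2}$. The training error of $f_n$ is at most that of the zero function, so $\frac1n\sum_if_n(x_i)^2\le4\varepsilon^{1+\eta}$.

Applying (F.1) to $cN^{-6}\varepsilon^{-\eta/2}f_n$ gives $\|f_n\|_{(r)}^2\le\varepsilon^{\omega+\eta-o(1)}$. This is negligible compared to $\|f^*\|_{(r)}^2$, and hence
$$
\|f_n-f^*\|_{(r)}^2\geq\tfrac14\varepsilon^{\omega+\eta'}\geq4\varepsilon^{\omega+\eta}.
$$
This proves the second statement. For the third, take $\lambda=0$ and $h=(f_n-f^*)/2$. ∎

*Proof of Remark 3.2.* By (A.2), $[h(z+\Lambda\,\cdot)]\le[h]$. The estimates (C.1) and (C.2) hold for each of these functions and can be averaged over $(z,\Lambda)$. Lemma C.1 therefore holds for the averaged mean squares, with $\mathbb Eh(z)^2$ in place of $h(0)^2$.

In Lemma E.1, use the indicator of $r\le R$, on which $|x|\le R+1$. Step 1 above then applies in the same way, with (A.1) giving $\mathbb Eh(z)^2=O(1)$. ∎

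*Proof of Corollary 3.3.* For a large constant $A$, let $r=1/A$ and $F(s)=(1+A^2s^2)^{-1/2}$. Since $f^*(x)=\mathbb E\exp(-A^2(G\cdot x)^2/2)$, we have $[f^*]\le CA\sqrt d$. Minimum norm interpolation is homogeneous in the labels, so Theorem 3.1 gives the first statement.

The layers of a deep network can be rescaled against each other. An interpolant of least weight decay therefore minimizes $P=\prod_l\|W_l\|_{\rm Frob}$. To bound this minimum, note that
$$
|x|=\sqrt{2\pi}\,\mathbb E\,\sigma(G\cdot x),\qquad F(s)=\int_1^\infty F''(t)\,\sigma(t-s)\,dt\quad(s\geq1).
$$
These representations have mass at most $\sqrt{2\pi d}$ and $|F'(1)|\le1/A$ respectively. Realize both on the data by networks of $n+1$ neurons, and compose them through a middle matrix of rank one. Each additional layer needs one neuron with unit weight and a large bias. This shows that $P\le\sqrt{2\pi d}/A$.

Every network satisfies $|f(x)-f(0)|\le P\,|W_1x|/\|W_1\|_{\rm Frob}$. Hence $\|f-f(0)\|_{(r)}\le C/A$.

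Since $n/d\to\infty$, the empirical second moment matrix of the samples with $|x_i|\le2$ has operator norm at most $C/d$ with high probability. Thus $|f(x_i)-f(0)|\le C/A$ for some $i$, while $|f(x_i)|\le1/A$. It follows that $\|f\|_{(r)}\le C/A$, with $C$ independent of $A$ and of the depth. As $F(r)=1/\sqrt2$, a large choice of $A$ gives the second statement. ∎

## G Proof of the implicit bias theorem

Set $N=\log(t/\sqrt d)$ and $\mathcal V=\frac4\beta\kappa\log\kappa$. We use the rescaled time $s=2t/\sqrt d=2e^N$ and index the flow by it.

**Step 1. Reduction to a concave ascent.** Let $\mathcal H$ be the space of radial functions in $L^2(\mu)$, and let $\gamma$ be $\alpha$ times the standard Gaussian density. For a density $\nu$ on $\mathbb R$, put
$$
A\nu(x)=\int\mathbb E_\theta\,\sigma(\sqrt d\,\theta\cdot x+\tau)\,\nu(\tau)\,d\tau .
$$
This function has a representing measure of mass $\sqrt d\,\|\nu\|$, with $b=\tau/\sqrt d$. The adjoint satisfies $|A^*U(\tau)|\le C(1+|\tau|)\|U\|_{\mathcal H}$.

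For a radial residual, the integral in (3) equals $a|w|\,A^*(y-f)(\tau)/\sqrt d$. Thus $w$ keeps its direction and the relation $a=\pm|w|$ persists. With $U_s=\int_0^s(y-f_{s'})\,ds'$, we find that $|w|^2=\alpha\sqrt d\,\exp(\pm A^*U_s(\tau))$. Hence
$$
f_s=A\nu_s,\qquad \nu_s=\gamma\sinh A^*U_s,\qquad \dot U=\nabla D(U),
$$
where
$$
D(U)=\langle U,y\rangle-\int\gamma\,(\cosh A^*U-1)\,d\tau .
$$
The functional $D$ is concave with a locally Lipschitz gradient. The residual norm $R_s=\|y-f_s\|_{\mathcal H}$ is therefore non-increasing, and the solution is unique and global. With $D_s=D(U_s)$, we have
$$
D_s=\int_0^sR_{s'}^2\,ds',\qquad\|U_s\|_{\mathcal H}^2\le sD_s .
$$

Let $\psi$ be the Legendre transform of $\cosh-1$, and set $\Psi(\nu)=\int\gamma\,\psi(\nu/\gamma)\,d\tau$. Young's inequality gives
$$
D_s\le\Psi(\nu)+\langle U_s,y-A\nu\rangle,\qquad\text{with equality for }\nu=\nu_s. \tag{G.1}
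$$

**Step 2. A lower bound for $\Psi$.** For every $\ell\geq0$, we have $\psi(z)\geq\ell|z|-e^\ell$. Take $\ell=2\log\kappa$ on $\{|\tau|\le T/\kappa\}$ and $\ell=\log\kappa$ elsewhere. Then
$$
\Psi(\nu)\geq\log\kappa\,\Big(\|\nu\|+\int_{|\tau|\le T/\kappa}|\nu|\,d\tau\Big)-C_T\,\kappa .
$$
Suppose that $\Psi(\nu)=O(\mathcal V)$ and $\|y-A\nu\|_{\mathcal H}^2\le e^{-N+o(N)}$. Then $\|\nu\|=O(\kappa)$, the function $A\nu$ is small on the data, and $A\nu(0)\to1$. Proposition C.2(a) yields
$$
\Psi(\nu)\geq\log\kappa\,\Big(\|\nu\|+\frac2\beta\kappa\Big)-o(\mathcal V)\geq(1-o(1))\,\mathcal V. \tag{G.2}
$$

**Step 3. An upper bound for $D_s$.** The function $u_d$ of Lemma D.1(a) equals $A\tilde\nu$, where $\tilde\nu(\tau)=\mathbb E_\chi[\kappa^2\chi^2g_d''(\kappa\chi\tau)]$. This density satisfies
$$
\|\tilde\nu\|\le(2/\beta+C\delta)\kappa,\qquad\sup|\tilde\nu|=O(\kappa^2),\qquad\int\tau^2|\tilde\nu|\,d\tau=O(1).
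$$
Since $\psi(z)\le|z|\log(1+2|z|)$, it follows that $\Psi(\tilde\nu)\le(1+C\delta+o(1))\mathcal V$.

Also $\|y-A\tilde\nu\|_{\mathcal H}^2\le1/s$ for large $d$. By (G.1), $D_s\le\Psi(\tilde\nu)+\sqrt{D_s}$. As $\delta$ is arbitrary, $D_s\le(1+o(1))\mathcal V$.

**Step 4. The dual value has nearly stopped growing.** The equality case of (G.1) reads
$$
\Psi(\nu_{s'})=D_{s'}-\frac12\frac d{ds'}\|U_{s'}\|_{\mathcal H}^2.
$$
Let $\bar\nu$ be the average of $\nu_{s'}$ over $[0,s/2]$. By convexity of $\Psi$ and monotonicity of $D_{s'}$,
$$
\Psi(\bar\nu)\le D_{s/2},\qquad\|y-A\bar\nu\|_{\mathcal H}^2=\Big\|\frac2sU_{s/2}\Big\|_{\mathcal H}^2\le\frac{2D_{s/2}}s .
$$
Thus (G.2) applies to $\bar\nu$ and gives $D_{s/2}\geq(1-o(1))\mathcal V$. Consequently,
$$
sR_s^2\le2(D_s-D_{s/2})=o(\mathcal V).
$$

**Step 5. Conclusion.** We now have $|\langle U_s,y-f_s\rangle|\le\sqrt{D_s\cdot sR_s^2}=o(\mathcal V)$. By (G.1), $\Psi(\nu_s)\le(1+o(1))\mathcal V$. The first inequality in (G.2) then forces
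$$
\|\nu_s\|\le(2/\beta+o(1))\,\kappa .
$$
Proposition C.2 proves (2) for $f_s$. Finally,
$$
[f_s]\le\tfrac12\,\mathbb E\big[a^2+|w|^2\big]=\sqrt d\int\gamma\cosh A^*U_s\,d\tau\le\sqrt d\,\big(\|\nu_s\|+\alpha\big),
$$
and both ends are asymptotic to $\frac2\beta\kappa\sqrt d$. This proves Theorem 4.1. ∎
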